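# Annulus and disk spectra of the GinUE-CUE crossover ensemble from two Gaussian averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sá, Ribeiro, Can, and Prosen modeled a noisy quantum map by the sum $a\mathbb G+b\mathbb U$ of a complex Ginibre matrix and an independent Haar unitary. With quaternionic free probability, they found its eigenvalue density and a transition of its support from an annulus to a disk. We give a short elementary proof that, for fixed real $a\neq0$ and $b$, the eigenvalue distribution converges almost surely to this density and the extreme eigenvalue moduli converge to the predicted radii. The Haar matrix may be replaced by any unitary that is independent of $\mathbb G$ and has asymptotically uniform eigenphases. The proof applies Markov's inequality to two exact Gaussian averages, one of a squared determinant and one of its weighted reciprocal. This gives a single inequality with a free real parameter. Nonnegative values of the parameter determine the density, and a negative value excludes outliers. The results concern the effective model, not the Kraus map that it approximates.

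## I. Introduction

The relaxation of an open quantum system in discrete time is governed by the complex eigenvalues of a quantum channel. For structureless random channels, these eigenvalues resemble those of a Ginibre matrix [1]. Sá, Ribeiro, Can, and Prosen [2] mixed such a channel with a random unitary evolution and observed an annular spectrum that closes into a disk as dissipation grows. The transition has since been detected on quantum processors (see the review [3]). The main analytical result of Ref. [2] is the large-size solution of an effective model for it, a linear combination of matrices from the Ginibre unitary ensemble (GinUE) and the circular unitary ensemble (CUE).

That solution takes the large-size limit of a regularized resolvent and removes the regularization afterwards. Since non-normal spectra are unstable, a proof must also settle two questions:

(i) Do the eigenvalues of the finite matrices follow the predicted density?

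(ii) Do all of them approach the predicted support?

General theory answers both affirmatively. The density is a special case of formulas for deformed Ginibre matrices [4] and for Brown measures [5,6]. The usual answer to question (i) finds the limiting singular-value law of every shifted matrix and then controls the small singular values [7–9]. The proof of the single-ring theorem [10] follows the same plan, while Ref. [11] uses supersymmetric integrals and a saddle-point analysis. Question (ii) has been treated by further resolvent estimates that exclude singular values near zero; see Ref. [12] and Theorem 1.4 of Ref. [13].

The work closest to ours starts from moments of the determinant. Fyodorov and Khoruzhenko [14] computed positive and negative moments in unitarily invariant ensembles. They noted that the logarithm of the second moment reproduces the known logarithmic potential, asked when the logarithm and the average commute, and proposed the inverse moment as an indicator of the support. Han and Song [15] recently justified this exchange for a wide class of matrices with independent entries and a diagonal shift, which gives another answer to question (i). Their method combines a combinatorial fourth-moment bound, the Paley–Zygmund inequality, and concentration of the log-determinant.

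Here we answer both questions for the GinUE-CUE model with one inequality. The new step is to weight the inverse squared determinant, whose plain average diverges, so that its average becomes a Gaussian integral over the unit ball. Extending that integral to the whole space gives a lower bound on the determinant. It matches the second-moment upper bound up to a power of the dimension, and it also locates the support. The proof therefore needs no limiting singular-value law, self-consistent equation, free probability, higher moment, or concentration inequality.

We have not found this argument in the literature, but several of its ingredients are standard. The expansion of the second moment is classical; see Ref. [15] and, for a comparison with regularized determinants, Lemma 4.2.1 of Ref. [16]. Related Gaussian vector integrals occur in the supersymmetric and Kac–Rice methods [11,17]. Testing an inverse matrix on a Gaussian vector, one column at a time, is an idea of Sankar, Spielman, and Teng [18]. The passage from logarithmic potentials to measures is the usual one [9].

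Section II defines the ensemble, Sec. III states the theorem and the inequality behind it, and Sec. IV concludes. The Appendix contains the complete proof.

## II. The Crossover Ensemble

A complex random variable is *standard Gaussian* if its density is $e^{-|g|^2}/\pi$. A vector or matrix is standard Gaussian if its entries are independent variables of this kind. Angle brackets denote averages, and $|v|$ is the Euclidean norm of a vector.

Let $G$ be an $n\times n$ standard Gaussian matrix, so that $\mathbb G=G/\sqrt n$ belongs to the GinUE. For fixed real $a\ne0$ and $b$, set

$$
\Phi=a\mathbb G+b\mathbb U, \tag{1}
$$

where $\mathbb U$ is an $n\times n$ unitary matrix. The dimension $n$ runs through any strictly increasing sequence. We assume that the sequence of matrices $\mathbb U$ is independent of the sequence of matrices $\mathbb G$. We also assume that it is *flat*: almost surely, the eigenvalue distribution of $\mathbb U$ converges weakly to the uniform law on the unit circle. Equivalently, $n^{-1}\operatorname{Tr}\mathbb U^k\to0$ almost surely for each $k\ge1$.

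The CUE is flat. Indeed, $\langle|\operatorname{Tr}\mathbb U^k|^2\rangle=\min(k,n)$ for a Haar unitary [19], so $\sum_n|n^{-1}\operatorname{Tr}\mathbb U^k|^2$ has finite mean. The unitary channel $\mathbb U=U\otimes U^*$, with $U$ an $N\times N$ CUE matrix and $U^*$ its complex conjugate, is also flat, because its normalized traces are $|N^{-1}\operatorname{Tr}U^k|^2$.

## III. Spectral Properties

### A. Support and density

Define

$$
R_+=\sqrt{b^2+a^2},\qquad R_-=\sqrt{\max(b^2-a^2,0)}. \tag{2}
$$

**Theorem.** *Let $a\neq0$ and $b$ be fixed real numbers, and let $\mathbb U$ be flat and independent of $\mathbb G$ as in Sec. II. Almost surely, as $n\to\infty$, the eigenvalues $\lambda_1,\dots,\lambda_n$ of $\Phi$ have the following properties.*

1. *The extreme moduli converge: $\max_j|\lambda_j|\to R_+$ and $\min_j|\lambda_j|\to R_-$.*

2. *The measure $\mu_n=n^{-1}\sum_j\delta_{\lambda_j}$ converges weakly to the probability measure on $R_-\le|z|\le R_+$ with density*

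$$
\varrho(z)=\frac1{\pi a^2}\left(1-\frac{b^2}{\sqrt{a^4+4b^2|z|^2}}\right). \tag{3}
$$

The support is thus an annulus for $|a|<|b|$ and a disk for $|a|\ge|b|$.

### B. Effective model of the quantum map

For a map with $d$ dissipative channels and dissipation strength $0<p\le1$, Ref. [2] takes $n=N^2$, $a=p/\sqrt d$, and $b=1-p$. The hole then closes at $p_c=1/(1+1/\sqrt d)$, and the radial density on $[R_-,R_+]$ is

$$
2\pi r\varrho(r)=\frac{2rd}{p^2}\left(1-\frac{(1-p)^2d}{\sqrt{p^4+4(1-p)^2d^2r^2}}\right). \tag{4}
$$

By part 1 of the theorem, the spectral gap $-\log\max_j|\lambda_j|$ of the model converges to $-\tfrac12\log[(1-p)^2+p^2/d]$. These are the formulas of Ref. [2].

### C. A determinant inequality

Let $A$ be any deterministic complex $n\times n$ matrix, and let $\xi\in\mathbb C^n$ be a standard Gaussian vector independent of $G$. The matrix $M=A+G$ is almost surely invertible. Put

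$$
x=M^{-1}\xi,\qquad q=\frac{|x|^2}{1+|x|^2},\qquad D=\max_{s\ge0}\,e^{-s}\det(s+A^\dagger A). \tag{5}
$$

**Proposition.** *Let $K\ge1$, and let $s$ be a real number such that $s+A^\dagger A$ is positive definite. With probability at least $1-3/K$,*

$$
e^{-sq}\det(s+A^\dagger A)\;\le\;2n^2K^2\,|\det M|^2\;\le\;8n^3K^3D. \tag{6}
$$

We use this twice. First, take for $s$ a maximizer in Eq. (5), which is allowed because $D>0$. Since $q<1$, with probability at least $1-3/K$,

$$
\frac{D}{2n^2K^2}\le|\det M|^2\le4nKD. \tag{7}
$$

This fixes the logarithmic potential, and hence the density. Second, for negative $s$ the outer terms of Eq. (6) bound $q$ from above. Outside the support, this keeps $M^{-1}\xi$ bounded and so rules out eigenvalues.

## IV. Conclusions

The density and both radii of the GinUE-CUE crossover ensemble follow from Eq. (6), which holds in every dimension and for every deterministic deformation of a complex Gaussian matrix. The unitary part enters only through two averages over the unit circle.

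Reference [2] supports the replacement of a random dissipative channel by a Ginibre matrix with heuristic and numerical arguments. We do not prove that replacement, nor do we treat the steady states and local circuits studied there.

## Appendix: Proof of the Theorem

### A. Determinant averages for the GinUE

We first prove the proposition.

#### 1. Squared determinant

The law of $G$ is invariant under left and right unitary multiplication. To compute $\langle|\det M|^2\rangle$, we may therefore take $A=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_i\ge0$. The expansion of $\det M$ then has one monomial $\prod_{i\in I}G_{i\tau(i)}$ for each subset $I\subseteq\{1,\dots,n\}$ and each permutation $\tau$ of $I$. Its coefficient is $\pm\prod_{i\notin I}\sigma_i$. These monomials are orthonormal, so

$$
\langle|\det M|^2\rangle=\sum_I|I|!\prod_{i\notin I}\sigma_i^2=\int_0^\infty e^{-s}\det(s+A^\dagger A)\,\mathrm ds\le4nD. \tag{A1}
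$$

For the last step, the integrand is at most $D$, and its logarithmic derivative is at most $-1+n/s$, which is at most $-1/2$ for $s\ge2n$. The integral is thus at most $2nD+2D$.

#### 2. Weighted reciprocal

Given $M$, the vector $x$ has density $\pi^{-n}|\det M|^2e^{-|Mv|^2}$ at $v\in\mathbb C^n$. For fixed $v$, the vector $Gv$ is distributed as $|v|$ times a standard Gaussian vector. Completing the square gives

$$
\big\langle e^{-|Mv|^2}\big\rangle=(1+|v|^2)^{-n}\exp\left(-\frac{|Av|^2}{1+|v|^2}\right).
$$

We average first over $\xi$, which cancels the determinant, and then over $G$. All integrands are positive, and we obtain

$$
\begin{aligned}
\left\langle\frac{e^{-sq}}{(1+|x|^2)\,|\det M|^2}\right\rangle
&=\int_{\mathbb C^n}\exp\left(-\frac{v^\dagger(s+A^\dagger A)v}{1+|v|^2}\right)\frac{\mathrm dv}{\pi^n(1+|v|^2)^{n+1}}\\
&=\int_{|w|<1}e^{-w^\dagger(s+A^\dagger A)w}\,\frac{\mathrm dw}{\pi^n}
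\;\le\;\frac1{\det(s+A^\dagger A)}.
\end{aligned} \tag{A2}
$$

Here we substituted $w=v/\sqrt{1+|v|^2}$. This map scales the radial direction by $(1+|v|^2)^{-3/2}$ and each of the other $2n-1$ real directions by $(1+|v|^2)^{-1/2}$, so $\mathrm dw=(1+|v|^2)^{-n-1}\mathrm dv$. The final inequality extends the integral to all of $\mathbb C^n$.

#### 3. Removing the weight

Let $M_i$ be the $i$th column of $M$. Choose a unit vector $\nu$ orthogonal to the other columns and depending only on them. From $Mx=\xi$ we get $x_i\,\nu^\dagger M_i=\nu^\dagger\xi$. Given $\xi$ and the other columns, $\nu^\dagger M_i$ is a shifted standard Gaussian, whose density is at most $1/\pi$. Hence

$$
\Pr\big(|x_i|^2>nK\big)=\Pr\left(|\nu^\dagger M_i|^2<\frac{|\nu^\dagger\xi|^2}{nK}\right)\le\frac{\langle|\nu^\dagger\xi|^2\rangle}{nK}=\frac1{nK}.
$$

Sum this bound over $i$, and apply Markov's inequality to Eqs. (A1) and (A2). Each of the following three inequalities then fails with probability at most $1/K$:

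$$
\begin{gathered}
1+|x|^2\le2n^2K,\qquad|\det M|^2\le4nKD,\\
e^{-sq}\det(s+A^\dagger A)\le K(1+|x|^2)\,|\det M|^2.
\end{gathered}
$$

Together they give Eq. (6). ∎

### B. Circle averages for the unitary part

Rescaling $\Phi$ and absorbing signs into $\mathbb G$ and $\mathbb U$, we assume from now on that $a=1$ and $b\ge0$. We condition on the sequence $\mathbb U$, which is then deterministic and flat. Let $u_j$ be the eigenvalues of $\mathbb U$, and for $z\in\mathbb C$ write

$$
y=|z|^2,\qquad\ell_j=|z-bu_j|^2 .
$$

For $|z|\ne b$ and $t\ge0$, define

$$
P=\sqrt{t^2+2t(y+b^2)+(y-b^2)^2},\qquad c=\frac{t+y+b^2+P}{2}. \tag{A3}
$$

Then $c+b^2y/c=t+y+b^2$ and $c-b^2y/c=P>0$. With $\kappa=b\bar z/c$, these identities give

$$
t+|z-be^{i\theta}|^2=c\,|1-\kappa e^{i\theta}|^2,\qquad c(1-|\kappa|^2)=P .
$$

In particular $|\kappa|<1$. Expanding in powers of $\kappa$, we see that the logarithm of $t+|z-be^{i\theta}|^2$ has circle average $\log c$ and that its reciprocal has circle average $1/P$.

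By the Arzelà–Ascoli theorem, weak convergence on the circle is uniform over any uniformly bounded family of functions with a common Lipschitz constant. Flatness therefore gives, for each $\eta>0$,

$$
\frac1n\sum_j\frac1{\ell_j}\to\frac1{|y-b^2|}\qquad\text{uniformly on }\big||z|-b\big|\ge\eta, \tag{A4}
$$

and, for each fixed $z$ with $|z|\ne b$,

$$
\frac1n\sum_j\log(t+\ell_j)\to\log c\qquad\text{uniformly on }0\le t\le1. \tag{A5}
$$

### C. Crossover ensemble

We apply the proposition with

$$
A=\sqrt n\,(b\mathbb U-z),\qquad M=\sqrt n\,(\Phi-z),\qquad K=n^8.
$$

The eigenvalues of $A^\dagger A$ are $n\ell_j$.

#### 1. Spectral support

Fix $\varepsilon>0$ and let $\Omega=\{z:|y-b^2|\ge1+\varepsilon\}$. We show that, almost surely, $\Omega$ contains no eigenvalue of $\Phi$ for large $n$.

The set $\Omega$ lies at a distance $\eta>0$ from the circle $|z|=b$, so $\ell_j\ge\eta^2$ on $\Omega$. For $0<\delta<\eta^2$, this gives $\ell_j-\delta\ge(1-\delta/\eta^2)\ell_j$. By Eq. (A4), we can fix a small $\delta$ and some $\gamma\in(0,1)$ such that, for all large $n$,

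$$
\frac1n\sum_j\frac1{\ell_j-\delta}\le\gamma\qquad\text{for every }z\in\Omega. \tag{A6}
$$

For such $z$, the logarithmic derivative $-1+\sum_j(s+n\ell_j)^{-1}$ of $e^{-s}\det(s+A^\dagger A)$ is negative on $s\ge0$. Thus $D=\det A^\dagger A$. Taking $s=-\delta n$ in Eq. (6), we find that, with probability at least $1-3n^{-8}$,

$$
e^{\delta nq}\le8n^{27}\prod_j\left(1+\frac\delta{\ell_j-\delta}\right)\le8n^{27}e^{\delta n\gamma}.
$$

For large $n$, uniformly in $z\in\Omega$, this forces $q\le(1+\gamma)/2$. Equivalently, $|x|\le C$, where $C^2=(1+\gamma)/(1-\gamma)$.

Let $\sigma_{\min}(M)$ be the least singular value of $M$, and let $\psi$ be a corresponding unit left singular vector. Then $|x|\ge|\psi^\dagger\xi|/\sigma_{\min}(M)$. Given $M$, the event $|\psi^\dagger\xi|>1$ has probability $1/e$. Consequently,

$$
\Pr\left(\sigma_{\min}(\Phi-z)\le\frac1{C\sqrt n}\right)\le e\Pr(|x|>C)\le3e\,n^{-8}\qquad(z\in\Omega). \tag{A7}
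$$

Since $\langle\operatorname{Tr}\mathbb G^\dagger\mathbb G\rangle=n$, we have $\|\Phi\|\le b+n^2$ except with probability at most $n^{-3}$. Choose a maximal $1/n$-separated subset of $\Omega\cap\{|z|\le b+n^2\}$. It has $O(n^6)$ points. An eigenvalue in this region lies within $1/n$ of some chosen point $z$, and then $\sigma_{\min}(\Phi-z)\le1/n$. By Eq. (A7) and a union bound, $\Omega$ contains an eigenvalue with probability $O(n^{-2})$. The Borel–Cantelli lemma proves the claim.

Letting $\varepsilon\to0$ along a sequence, we conclude that, almost surely,

$$
\limsup_n\max_j|\lambda_j|\le R_+,\qquad\liminf_n\min_j|\lambda_j|\ge R_-. \tag{A8}
$$

#### 2. Logarithmic potential

Let $h_n(z)=n^{-1}\sum_j\log|z-\lambda_j|^2$, so that $\mu_n=\Delta h_n/4\pi$ as distributions. Fix $z$ with $|z|\ne b$. The maximum defining $D$ is attained at some $s=nt$ with $0\le t\le1$, because the logarithmic derivative is at most $-1+n/s$. By Eq. (7), the Borel–Cantelli lemma, and Eq. (A5), almost surely

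$$
h_n(z)=\max_{0\le t\le1}\Big[\frac1n\sum_j\log(t+\ell_j)-t\Big]+O\Big(\frac{\log n}n\Big)
\;\longrightarrow\;V(z):=\max_{0\le t\le1}(\log c-t). \tag{A9}
$$

By Fubini's theorem, with probability one this convergence holds for almost every $z$. The eigenvalues are bounded by Eq. (A8), and $\log|z|$ is locally square integrable. The triangle inequality therefore shows that $h_n$ is bounded in $L^2$ on every disk. By uniform integrability, $h_n\to V$ in $L^1$ on every disk. Hence $\mu_n\to\Delta V/4\pi$ as distributions. Since the supports are bounded, the convergence is weak and the limit is a probability measure.

#### 3. Eigenvalue density

From Eq. (A3), $\partial_t(\log c-t)=1/P-1$. The function $P$ increases with $t$, starts from $|y-b^2|$, and satisfies $P\ge t$. If $|y-b^2|\ge1$, the maximum in Eq. (A9) is therefore at $t=0$. Otherwise it is at $P=1$, that is, at

$$
t=Q-y-b^2,\qquad Q=\sqrt{1+4b^2y}. \tag{A10}
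$$

Substituting, and extending $V$ continuously to $|z|=b$, we get

$$
V=\begin{cases}\log\max(y,b^2),&|y-b^2|\ge1,\\[2pt]
\log\dfrac{1+Q}2-Q+y+b^2,&|y-b^2|\le1.\end{cases}
$$

The function $m(y)=y\,\mathrm dV/\mathrm dy$ is accordingly

$$
m(y)=\begin{cases}0,&y<b^2-1,\\
y+(1-Q)/2,&|y-b^2|<1,\\
1,&y>b^2+1.\end{cases} \tag{A11}
$$

At a boundary $y=b^2\pm1\ge0$ we have $Q=2b^2\pm1$, so both $V$ and $m$ match there. Thus $V$ is continuously differentiable and piecewise smooth in $z$, and its Laplacian has no singular part. It vanishes for $|y-b^2|>1$, while for $|y-b^2|<1$,

$$
\frac{\Delta V}{4\pi}=\frac{m'(y)}\pi=\frac1\pi\left(1-\frac{b^2}{Q}\right).
$$

This is Eq. (3) for $a=1$, and undoing the rescaling proves part 2.

Finally, for $|y-b^2|<1$ we have both $Q\ge1$ and $Q>2b^2-1$, whence $Q>b^2$. The density is thus positive throughout $R_-<|z|<R_+$. By weak convergence, every open annulus within this region contains eigenvalues for large $n$. Together with Eq. (A8), this proves part 1. ∎

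### D. Connection to the quaternionic resolvent

The proof also recovers the intermediate formulas of Ref. [2]. For $a=1$, the diagonal entry $\mathcal G_{11}$ of the quaternionic resolvent found there equals $\partial_zV=m(y)/z$. The squared off-diagonal entry $|\mathcal G_{12}|^2$ equals the maximizer in Eq. (A10). The trivial and nontrivial solutions of the non-Hermitian Pastur equation correspond to the endpoint and interior maxima in Eq. (A9).
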